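\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}

\begin{document}

\title[Nonlinear characterizations of reflexivity]{A short proof of some nonlinear characterizations of reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang, Zhang and Guo showed that each of the usual existence principles for minimizers of coercive functions characterizes reflexivity, and that the analogues for the norm topology characterize finite dimension. Their proof goes through inf--convolutions and the James theorem. We use neither: a single sum of distance functions violates all the principles at once. The remaining item on their list is the James theorem itself, which we prove for arbitrary Banach spaces in less than a page by shortening James's argument of 1972.
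\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

All spaces are real, and $\mathbb N=\{1,2,\dots\}$. The closed unit balls of a normed space $E$ and of its dual are denoted by $B$ and $B^*$, and $d(x,C)$ is the distance from $x$ to a set $C$.

We begin with the terminology, which follows \cite{TZG}. Let $\emptyset\ne A\subset E$. A function $f:A\to(-\infty,+\infty]$ is called:
\begin{enumerate}[(1)]
\item \emph{proper} if it has at least one finite value;
\item \emph{bounded} if it maps bounded sets to bounded subsets of $\mathbb R$;
\item \emph{l.s.c.} (respectively, \emph{s.w.l.s.c.}) if $f(x)\le\liminf_n f(x_n)$ whenever $x_n,x\in A$ and $x_n\to x$ in norm (respectively, weakly);
\item \emph{coercive} if $A$ is unbounded and $f(x)\to+\infty$ as $\|x\|\to\infty$ in $A$.
\end{enumerate}
A sequence $(x_n)$ in $A$ is \emph{minimizing} if $f(x_n)$ is nonincreasing and tends to $\inf_A f$.

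The direct method of the calculus of variations is used in three settings. We call a proper function $f:A\to(-\infty,+\infty]$ \emph{admissible}
\begin{itemize}
\item in the \emph{convex setting} if $A$ is closed and convex and $f$ is convex and l.s.c.;
\item in the \emph{weak setting} if $A$ is sequentially weakly closed and $f$ is s.w.l.s.c.;
\item in the \emph{norm setting} if $A$ is closed and $f$ is l.s.c.
\end{itemize}
In each setting there are seven existence principles. They assert that \emph{every admissible $f:A\to(-\infty,+\infty]$ attains its infimum}, provided, respectively, that:
\begin{enumerate}[(P1)]
\item $A=E$ and $f$ has a bounded minimizing sequence;
\item $A$ is bounded;
\item $f$ is coercive;
\item $f$ is coercive and real--valued;
\item $A=E$ and $f\ge\varphi(\|\cdot\|)+\beta$ for some $\beta\in\mathbb R$ and some nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ tending to $+\infty$;
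\item $f$ is coercive and bounded;
\item $A=E$ and $f$ is coercive and Lipschitz.
\end{enumerate}

Tang, Zhang and Guo \cite{TZG} determined the spaces in which these principles hold, and their paper also traces the history of the principles. They link the principles by cycles of implications. To pass through (P7) they regularize by inf--convolution and check that this preserves convexity, infima and minimizers and produces coercive Lipschitz functions. To reach reflexivity they quote the theorem of James \cite{J64}: a Banach space is reflexive if
\begin{enumerate}
\item[(J)] every $g\in E^*$ satisfies $g(x)=\|g\|$ for some $x\in B$.
\end{enumerate}
This is by far the deepest ingredient. For proofs without a separability assumption see Pryce \cite{Pry}, James \cite{J72}, Morillon \cite{Mor} and the exposition \cite{MW}.

The following example suggests a more direct route.

\begin{exam}
In $c_0$ let $C_n=\{x\in B: x(1),\dots,x(n)\ge\frac12\}$. These closed convex sets decrease and have no common point. The convex function $\sum_n2^{-n}d(\cdot,C_n)$ is therefore positive everywhere, although it is at most $2^{1-n}$ on $C_n$. So it has no minimum.
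\end{exam}

We shall copy this example into every nonreflexive Banach space, which disposes of (P1)--(P7) together. That such a space contains nested sets of this kind is a theorem of \v{S}mulian \cite{Smu}; we construct them in a few lines. A series of distance functions already appears in \cite{TZG}, in the step $(10)\Rightarrow(1)$ of Theorem 1.9, where it is defined on a bounded set and serves to extract a convergent subsequence. The point here is that, on the whole space and with suitable sets, this series makes the regularization, the cycles of implications and the appeal to the James theorem unnecessary.

Since (J) is itself listed among the equivalent conditions in \cite{TZG}, we prove that equivalence too, in Proposition \ref{prop:J}. The proof is a shortened form of James's \cite{J72}, and nothing concerning (P1)--(P7) depends on it.

Here are the results, all due to \cite{TZG}.

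\begin{thm}[{\cite[Theorem 1.7]{TZG}}]\label{thm:convex}
For a Banach space $E$, each of {\rm(P1)--(P7)} in the convex setting, and also {\rm(J)}, is equivalent to the reflexivity of $E$.
\end{thm}

\begin{thm}[{\cite[Theorem 1.8]{TZG}}]\label{thm:weak}
For a Banach space $E$, each of {\rm(P1)--(P7)} in the weak setting, and also {\rm(J)}, is equivalent to the reflexivity of $E$.
\end{thm}

\begin{thm}[{\cite[Theorem 1.9]{TZG}}]\label{thm:norm}
For a normed space $E$, each of {\rm(P1)--(P7)} in the norm setting is equivalent to $\dim E<\infty$. So is each of the following:
\begin{enumerate}
\item[(W1)] every continuous real function on a nonempty bounded closed subset of $E$ attains its infimum;
\item[(W2)] every such function that is bounded below attains its infimum.
\end{enumerate}
\end{thm}

\begin{cor}[{\cite[Corollary 1.10]{TZG}}]\label{cor}
Every infinite--dimensional reflexive Banach space carries a coercive Lipschitz function that is not s.w.l.s.c.
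\end{cor}

Items (2)--(8) of Theorems 1.8 and 1.9 of \cite{TZG} are (P1)--(P7) in this order. In Theorem 1.7 of \cite{TZG} their order is (P1), (P2), (P4), (P6), (P7), (P3), (P5).

Section \ref{sec:2} constructs a function without a minimum and a functional that does not attain its norm. Section \ref{sec:3} deduces the results above and closes with three remarks.

\section{Preliminaries on nested sets and norm attainment}\label{sec:2}

Apart from the Hahn--Banach theorem, we rely on the following textbook facts (see \cite{Bre}).
\begin{itemize}
\item The ball $B^*$ is weak$^*$ compact (Alaoglu), and $B$ is weak$^*$ dense in the closed unit ball of $E^{**}$ (Goldstine).
\item Closed convex sets are weakly closed (Mazur).
\item In a reflexive space, every bounded sequence has a weakly convergent subsequence.
\item If $\dim E=\infty$, then $B$ contains a sequence whose terms are at mutual distance at least $\frac12$ (Riesz).
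\end{itemize}

The first lemma is classical \cite{J64b}. The proof by a double use of Goldstine's theorem is also known; see, for instance, \cite[proof of Proposition 2.2]{CKS}.

\begin{lem}\label{lem:tri}
If $E$ is a nonreflexive Banach space, there are $x_k\in B$ and $g_j\in B^*$ $(j,k\in\mathbb N)$ such that
\begin{equation}\label{eq:tri}
g_j(x_k)>\tfrac12\quad\text{for }j\le k,\qquad \lim_{j\to\infty}g_j(x_k)=0\quad\text{for every }k.
\end{equation}
\end{lem}

\begin{proof}
As $E$ is a proper closed subspace of $E^{**}$, some $\Lambda\in E^{***}$ of norm one vanishes on $E$. Fix $\xi\in E^{**}$ with $\|\xi\|\le1$ and $\Lambda(\xi)>\frac12$. We choose $g_1,x_1,g_2,x_2,\dots$ in turn by Goldstine's theorem. Approximating $\Lambda$ gives $g_n\in B^*$ with $\xi(g_n)>\frac12$ and $|g_n(x_k)|<\frac1n$ for $k<n$. Approximating $\xi$ then gives $x_n\in B$ with $g_j(x_n)>\frac12$ for $j\le n$.
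\end{proof}

The second lemma supplies the counterexample for all three theorems.

\begin{lem}\label{lem:F}
Let $E$ be a normed space and let $B\supset C_1\supset C_2\supset\cdots$ be nonempty closed sets with empty intersection. Then
\[
F(x)=\sum_{n=1}^\infty 2^{-n}d(x,C_n)\qquad(x\in E)
\]
is $1$--Lipschitz, $F\ge\|\cdot\|-1$, $F>0$ everywhere, and $\inf_BF=0$. If the sets $C_n$ are convex, so is $F$.
\end{lem}

\begin{proof}
Each $d(\cdot,C_n)$ is $1$--Lipschitz, lies between $\|\cdot\|-1$ and $\|\cdot\|+1$, and is convex if $C_n$ is. Since the weights sum to $1$, these properties pass to $F$. Every $x$ lies outside some closed set $C_n$, so $F(x)>0$. If $x\in C_n$, the first $n$ distances vanish and the others are at most $2$, so $F(x)\le2^{1-n}$.
\end{proof}

The rest of this section is needed only for (J). The idea of Step 1 below is James's \cite{J72}: nearly minimize over a functional and a sequence together, then thin out the sequence at an almost norming point. His proof, of which \cite[Section 2]{Zhou} gives a recent account, works with sequences of convex blocks and with the sets of all functionals between their lower and upper limits. It then needs a recursive estimate for the norms of the partial sums of a series, as does the related inequality of Simons \cite{Sim,Oja}. Here subsets of $\mathbb N$ replace the block sequences and the sets of functionals. Moreover, we take a cluster point of the normalized \emph{tails} of the series, so that the identity \eqref{eq:tel} replaces the estimate.

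\begin{prop}[James]\label{prop:J}
On every nonreflexive Banach space $E$ there is a bounded linear functional that does not attain its norm.
\end{prop}

\begin{proof}
Take $x_k$ and $g_j$ as in Lemma \ref{lem:tri}. For an infinite set $M\subset\mathbb N$, let $D(M)$ be the norm--closed convex hull of $\{g_j:j\in M\}$, and put
\[
p_M(v)=\sup_{x\in B}\ \limsup_{j\in M,\ j\to\infty}(v-g_j)(x)\qquad(v\in E^*).
\]
If $v$ is a convex combination of $g_1,\dots,g_k$, the choice $x=x_k$ gives $p_M(v)\ge\frac12$. As $p_M$ is $1$--Lipschitz, we have $\frac12\le p_M\le2$ on $D(\mathbb N)$. Fix $\varepsilon_n>0$ with $\sum_{n\ge0}2^n\varepsilon_n=\frac14$.

\emph{Step 1: the construction.} Start with $s_0=0$ and $M_0=\mathbb N$. Given $s_n\in E^*$ and an infinite set $M_n$, let
\[
V_n=s_n+2^{-n}D(M_n),\qquad m_n=\inf\{p_M(v): v\in V_n,\ M\subset M_n\text{ infinite}\}.
\]
Choose $v_n\in V_n$ and an infinite $M\subset M_n$ with $p_M(v_n)<m_n+\varepsilon_n$. Since $p_M(v_n)\ge m_n$, there is $y_n\in B$ for which the set
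\[
M_{n+1}=\{j\in M:\ j>n,\ (v_n-g_j)(y_n)>m_n-\varepsilon_n\}
\]
is infinite. Note that $p_{M_{n+1}}(v_n)\le p_M(v_n)<m_n+\varepsilon_n$. Put $s_{n+1}=\frac12(s_n+v_n)$.

By convexity, $V_{n+1}\subset\frac12v_n+\frac12V_n\subset V_n$. Hence $(m_n)$ is nondecreasing, with a limit $m\in[\frac12,2]$. The $V_n$ are closed and their diameters tend to $0$, so $v_n$ converges in norm to some $s\in\bigcap_nV_n$. The functionals $t_n=2^n(s-s_n)$ then satisfy $t_n\in D(M_n)$, $t_0=s$ and $t_n-t_{n+1}=2^n(v_n-s)$. Therefore
\begin{equation}\label{eq:tel}
s-t_r=\sum_{n=0}^{r-1}2^n(v_n-s)\qquad(r\in\mathbb N).
\end{equation}
Let $\psi$ be a weak$^*$ cluster point of the sequence $(t_r)$ in $B^*$. We show that $u=s-\psi$ does not attain its norm.

\emph{Step 2: two bounds.} Let $r>n$. Since $t_r\in D(M_r)$ and $M_r\subset\{j\in M_{n+1}:j\ge r\}$, we have
\begin{align*}
(v_n-t_r)(y_n)&\ge m_n-\varepsilon_n,\\
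(v_n-t_r)(x)&\le\sup\{(v_n-g_j)(x): j\in M_{n+1},\ j\ge r\}\qquad(x\in B).
\end{align*}
Now pass to the cluster point as $r\to\infty$. The first inequality gives $\|v_n-\psi\|\ge m_n-\varepsilon_n$, and letting $n\to\infty$ yields $\|u\|\ge m\ge\frac12$. The second gives
\begin{equation}\label{eq:up}
(v_n-\psi)(x)\le p_{M_{n+1}}(v_n)<m_n+\varepsilon_n\le\|u\|+\varepsilon_n\qquad(x\in B).
\end{equation}

\emph{Step 3: conclusion.} Suppose that $(s-\psi)(x)=\|u\|$ for some $x\in B$. Subtracting this from \eqref{eq:up} gives $(v_n-s)(x)\le\varepsilon_n$ for all $n$. By \eqref{eq:tel}, $(s-t_r)(x)\le\frac14$ for all $r$. Hence $\|u\|=(s-\psi)(x)\le\frac14$, contrary to $\|u\|\ge\frac12$.
\end{proof}

\section{Proofs of the main results and concluding remarks}\label{sec:3}

\begin{proof}[Proof of Theorems \ref{thm:convex} and \ref{thm:weak}]
By Mazur's theorem, applied to $A$ and to the sublevel sets of $f$, a function admissible in the convex setting is admissible in the weak setting. So it is enough to prove the principles in the weak setting when $E$ is reflexive, and to refute them in the convex setting when it is not.

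Let $E$ be reflexive; here we use the classical direct method. Under any of the seven hypotheses, $f$ has a bounded minimizing sequence. This is immediate for (P1) and (P2). In the other cases it holds because $f$ is proper and the sets $\{f\le c\}$, $c\in\mathbb R$, are bounded. A subsequence converges weakly to some $x$, and admissibility gives $x\in A$ and $f(x)\le\inf_Af$. Thus (P1)--(P7) hold. Applying (P2) to $-g|_B$ gives (J).

Let $E$ be nonreflexive. With $x_k$ and $g_j$ from Lemma \ref{lem:tri}, put
\[
C_n=\{x\in B:\ g_1(x),\dots,g_n(x)\ge\tfrac12\ \text{ and }\ \lim_jg_j(x)=0\}.
\]
These sets are convex and decreasing, and they are closed because $(g_j)$ is bounded. By \eqref{eq:tri}, $x_n\in C_n$. Their intersection is empty, since a null sequence cannot have all its terms at least $\frac12$. The function $F$ of Lemma \ref{lem:F} is convex and Lipschitz, hence bounded on bounded sets. It satisfies $F\ge\|\cdot\|-1$, has a minimizing sequence in $B$, and does not attain its infimum $0$. So $F$ violates (P1) and (P3)--(P7), and $F|_B$ violates (P2). Finally, (J) fails by Proposition \ref{prop:J}.
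\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
If $\dim E<\infty$, the direct method applies as above, now with a norm convergent subsequence, and gives (P1)--(P7). Both (W1) and (W2) are special cases of (P2).

If $\dim E=\infty$, take $z_k\in B$ with $\|z_k-z_l\|\ge\frac12$ for $k\ne l$. The sets $C_n=\{z_k:k\ge n\}$ are closed and decreasing, with empty intersection. As before, the function $F$ of Lemma \ref{lem:F} violates (P1) and (P3)--(P7), while $F|_B$ violates (P2), (W1) and (W2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The function $F$ of the last proof is coercive and Lipschitz and has no minimum. By (P7) of Theorem \ref{thm:weak}, it is not s.w.l.s.c.
\end{proof}

\begin{rem}
A reader who takes the James theorem for granted, as \cite{TZG} does, needs only Lemma \ref{lem:F} from Section \ref{sec:2}. Indeed, if $g\in E^*$ does not attain its norm, that lemma applies to the convex sets $C_n=\{x\in B:g(x)\ge\|g\|-\frac1n\}$.
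\end{rem}

\begin{rem}
The theorems remain true when $\varphi$ in (P5) is prescribed in advance \cite[Remark 3.2]{TZG}. To see this, extend $F|_B$ by $+\infty$ outside $B$. The extension is admissible, has no minimum, and dominates $\varphi(\|\cdot\|)-\varphi(1)$ for every $\varphi$.
\end{rem}

\begin{rem}
A complex space is reflexive, or finite--dimensional, exactly when its underlying real space is. The complex versions of the theorems follow, with $\operatorname{Re}g$ in place of $g$ in (J), as in \cite[Remark 3.1]{TZG}.
\end{rem}

\end{document}
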